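# When Is a Zero Final State Constraint Free in LQ Optimal Control of First-Order Hyperbolic PDE Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero final state constraint is called free if, for every initial state, the unconstrained linear-quadratic (LQ) optimal control already satisfies it. We study this property for one-dimensional hyperbolic systems with distinct nonzero constant speeds, zero inflow and distributed control. The constraint is either free once the horizon reaches the sum of the crossing times, or never free. For two equations with bounded measurable coefficients and weights, it is free at some horizon exactly when the supports of two explicit functions are ordered, and the minimal horizon is computed. For any number of equations with constant coefficients, speeds of one sign, full actuation and a positive definite state weight, we classify the systems for which it is free for infinitely many scalings of the control weight. Examples show that the optimal feedback can both create and destroy finite-time stability.

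**Index Terms.** First-order hyperbolic partial differential equations, linear quadratic, final state constraints, finite-time stability.

## I. Introduction

First-order hyperbolic partial differential equations (PDEs) describe transport in heat exchangers, reactors, channels and transmission lines [1]. Since signals can leave the domain, a linear system of this type may come to rest in finite time. A linear ordinary differential equation with constant coefficients never does.

Two lines of research are relevant here. The first is LQ control, where Riccati equations for hyperbolic systems were studied in [2] for distributed inputs and in [3] for boundary inputs. The second is finite-time stabilization. Criteria for uncontrolled systems coupled through the boundary were given in [4]. The minimal time for boundary stabilization of $2\times2$ systems was found in [5], and later results are surveyed in [6]. Optimal controls that reach the target in finite time without being required to do so were obtained in [7], [8], by means of nonsmooth or suitably homogeneous costs. With a quadratic cost, the typical behavior is exponential decay, as for the string in [9].

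Xue, Xu, Zhang and Hu [10] studied the LQ problem with a prescribed final state for one transport equation. Their Corollary 1 has a curious feature: for zero inflow and zero target, the Lagrange multiplier vanishes. The constraint therefore costs nothing, and the ordinary LQ regulator stabilizes in finite time. It is natural to ask which coupled systems share this property. To our knowledge, this has not been considered. It is not settled by [4]–[6], since the feedback is dictated by the cost and is in general nonlocal when the speeds differ.

This paper treats systems with distinct nonzero constant speeds and zero inflow. The contributions are the following.

1) For $n$ equations, the constraint is free at some horizon if and only if a determinant built from the forward and backward partial differential equations (FBPDEs) is constant. The sum of the crossing times is then a sufficient horizon.

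2) For $n=2$, the problem is solved completely. The condition is explicit, the minimal horizon is exact, and the density of modes is computed when the condition fails.

3) For constant coefficients and any $n$, the systems that have the property for infinitely many scalings of the control weight are classified in two cases. In the first, certain ratios of weights to speeds are positive and distinct. In the second, the speeds have one sign, the actuation is full and the state weight is positive definite.

Several ideas come from earlier work. The Titchmarsh convolution theorem was used for minimal control times in [5], whose formula resembles (13) below. Representations such as (A.2) are standard for Dirac-type systems [11]. Reading the support of a coefficient from an exponential type is familiar from one-dimensional scattering and inverse spectral theory [12], [13].

Section II formulates the problem, Section III states the results, Section IV gives examples, and Section V concludes. The theorems are proved in the appendices.

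**Notations.** $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(0,l;\mathbb C^n)$, and $\|\cdot\|_F$ is the Frobenius norm. For $v,w\in\mathbb C^2$, $[v,w]=v_1w_2-v_2w_1$. The $k$th exterior power is $\wedge^k$, and $\mathrm i$ is the imaginary unit. Solutions are understood along characteristics. They lie in $C([0,T];L^2(0,l))\cap C([0,l];L^2(0,T))$ and may be complex.

## II. Problem Statement

Consider the system
$$
\begin{cases}
x_t+\Lambda x_z=A(z)x+B(z)u,\qquad x(z,0)=\varphi(z),\\
x_i(0,t)=0\ \text{ if } c_i>0,\qquad x_i(l,t)=0\ \text{ if } c_i<0,
\end{cases}\tag{1}
$$
for $z\in[0,l]$, $t\in[0,T]$. Here $x(z,t)\in\mathbb R^n$, the functions $\varphi$ and $u$ are square integrable, and $\Lambda=\mathrm{diag}(c_1,\dots,c_n)$ has distinct nonzero constant entries. The cost is
$$
J=\frac12\int_0^T\!\!\int_0^l\big[x^\top Q(z)x+u^\top R(z)u\big]dz\,dt+\frac12\langle Px(\cdot,T),x(\cdot,T)\rangle .\tag{2}
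$$
The real matrices $A,B,Q,R$ are bounded and measurable. The weights are symmetric, with $Q\ge0$ and $R$ uniformly positive definite, and $P$ is a bounded nonnegative self-adjoint operator. Put
$$
S=BR^{-1}B^\top,\qquad d_i=1/c_i,\qquad \bar d=\sum_i d_i,\qquad T_\Sigma=l\sum_i|d_i| .
$$

The constraint $x(\cdot,T)=0$ is **free at $T$** if, for every $\varphi$, the minimizer of (2) subject only to (1) satisfies it.

**Problem 1.** Determine the systems, weights and horizons for which the constraint is free.

To state the answer, introduce
$$
H_{ij}=\begin{pmatrix}A_{ij}&-S_{ij}\\-Q_{ij}&-A_{ji}\end{pmatrix},\qquad\text{so that}\qquad [v,H_{ij}w]=[w,H_{ji}v].\tag{3}
$$
Let $f_i(z),h_i(z)\in\mathbb R^2$ solve
$$
c_iv'=H_{ii}(z)v .\tag{4}
$$
The data are $f_i(0)=(0,1)^\top$, $h_i(l)=(1,0)^\top$ if $c_i>0$, and $f_i(0)=(1,0)^\top$, $h_i(l)=(0,1)^\top$ if $c_i<0$. For $n=2$, define
$$
\rho=[h_1,H_{12}h_2],\qquad \sigma=[f_1,H_{12}f_2],\qquad \delta=|d_1-d_2|,\tag{5}
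$$
$$
\begin{aligned}
\alpha&=\max\{m\in[0,l]:\sigma=0\text{ a.e. on }(0,m)\},\\
\beta&=\min\{m\in[0,l]:\rho=0\text{ a.e. on }(m,l)\}.
\end{aligned}\tag{6}
$$

**Remark 1.** If $c_i>0$, then $h_i$ is parallel to $(1,g_i)^\top$, where $g_i\ge0$ solves
$$
-c_ig_i'=Q_{ii}+2A_{ii}g_i-S_{ii}g_i^2,\qquad g_i(l)=0 .\tag{7}
$$
Up to reflection in $z$, this is the stationary Riccati equation of [10]. For two positive speeds, $\rho$ is a nonvanishing function times
$$
Q_{12}+A_{12}g_1+A_{21}g_2-S_{12}g_1g_2 .\tag{8}
$$
Thus $\rho$ measures the failure of $\mathrm{diag}(g_1,g_2)$ to solve the matrix Riccati equation. The function $\sigma$ does the same for the dual equation.

## III. Main Results

The optimality system consists of the FBPDEs
$$
x_t+\Lambda x_z=Ax-S\lambda,\qquad \lambda_t+\Lambda\lambda_z=-Qx-A^\top\lambda ,\tag{9}
$$
where $x_i$ vanishes at the endpoint specified in (1) and $\lambda_i$ vanishes at the other one. A solution is called an *extremal*. It is *null at $T$* if $x(\cdot,T)=\lambda(\cdot,T)=0$. A *mode* is a nonzero extremal of the form $e^{st}(X(z),L(z))$ with $s\in\mathbb C$.

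**Lemma 1.** For each $\varphi$, exactly one extremal satisfies $x(\cdot,0)=\varphi$ and $\lambda(\cdot,T)=Px(\cdot,T)$, and $u=-R^{-1}B^\top\lambda$ is the optimal control. Hence the constraint is free at $T$ if and only if every $\varphi$ is the initial state of an extremal that is null at $T$.

**Proof.** The cost is strictly convex and coercive in $u$, and the first-order condition at its minimizer gives such an extremal. For any two extremals, integration by parts yields
$$
\frac{d}{dt}\langle x,\tilde\lambda\rangle=-\langle S\lambda,\tilde\lambda\rangle-\langle Qx,\tilde x\rangle .\tag{10}
$$
The difference $(x,\lambda)$ of two solutions therefore satisfies
$$
\langle x(\cdot,T),Px(\cdot,T)\rangle+\int_0^T\big(\langle S\lambda,\lambda\rangle+\langle Qx,x\rangle\big)dt=0.
$$
This gives $S\lambda=0$, then $x=0$, then $\lambda=0$. The last assertion follows from uniqueness. $\square$

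**Remark 2.** Freeness does not depend on $P$. A null extremal can be extended by zero, so freeness persists for larger horizons. The extension is also optimal on the infinite horizon, since that cost dominates (2) with $P=0$. Conversely, suppose that every $\varphi$ has finite infinite-horizon cost and an optimal state vanishing at $T$. Taking for $P$ the infinite-horizon Riccati operator [14] shows that the constraint is free at $T$. So Problem 1 asks when the LQ regulator stabilizes in finite time.

We next remove the diagonal blocks from (9). Since $\operatorname{tr}H_{ii}=0$, the quantity $[h_i,f_i]$ is constant. If it were zero, a nonzero solution $v$ of (4) would have $v_1=0$ at one endpoint and $v_2=0$ at the other. The identity $c_i(v_1v_2)'=-Q_{ii}v_1^2-S_{ii}v_2^2$ would give $Q_{ii}v_1=S_{ii}v_2=0$. Then (4) would decouple and force $v=0$.

Hence $U_i=(h_i,f_i)$ is invertible, and we may write $(x_i,\lambda_i)^\top=\xi_ih_i+\eta_if_i$. For $Y=(\xi_1,\eta_1,\dots,\xi_n,\eta_n)^\top$, system (9) becomes
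$$
Y_z+DY_t=N(z)Y,\qquad \xi(0,t)=0,\quad \eta(l,t)=0 .\tag{11}
$$
Here $D=\mathrm{diag}(d_1I_2,\dots,d_nI_2)$, and $N$ has blocks $N_{ii}=0$ and $N_{ij}=d_iU_i^{-1}H_{ij}U_j$ for $i\ne j$. Let $\Phi(z,z_0;s)$ be the transition matrix of $Y'=(-sD+N)Y$, and put
$$
\Delta(s)=e^{sl\bar d}\det\Phi_{\eta\eta}(l,0;s).\tag{12}
$$
A mode with exponent $s$ exists exactly when $\Delta(s)=0$.

**Theorem 1.** For system (1) with cost (2), the following are equivalent:

(a) the constraint is free at some $T$;

(b) there are no modes;

(c) $\Delta\equiv1$;

(d) the constraint is free at every $T\ge T_\Sigma$.

**Proof.** See Appendix A. $\square$

**Remark 3.** For $n=1$ we have $N=0$, so the constraint is free for $T\ge l/|c_1|$. The restriction $T>2l/|c_1|$ in [10, Corollary 1] is not needed.

For two equations, the criterion can be made explicit.

**Theorem 2.** Let $n=2$ in (1). The constraint is free at $T$ if and only if
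$$
\beta\le\alpha\qquad\text{and}\qquad T\ge T_*:=\max\Big\{\frac l{|c_1|},\ \frac l{|c_2|},\ \delta\beta,\ \delta(l-\alpha)\Big\}.\tag{13}
$$
If $\beta>\alpha$, then, counting multiplicities,
$$
\#\{s:\Delta(s)=0,\ |s|\le a\}\sim\frac{2\delta(\beta-\alpha)}{\pi}\,a\qquad(a\to\infty).\tag{14}
$$

**Proof.** See Appendix B. $\square$

**Remark 4.** If the coefficients are real analytic, $\beta\le\alpha$ means that $\rho\equiv0$ or $\sigma\equiv0$. If the speeds have the same sign, then $T_*=\max_il/|c_i|$.

Now let $n$ be arbitrary and let $A,B,Q,R$ be constant. Replace $R$ by $R/\theta^2$, so that $S$ becomes $\theta^2S$. Let $\Theta$ be the set of $\theta>0$ for which the constraint is free at some horizon, and put $w_i=\sqrt{Q_{ii}S_{ii}}/|c_i|$.

**Theorem 3.** Let $A,B,Q,R$ be constant.

(a) Suppose that $w_1,\dots,w_n$ are positive and distinct. If $A,Q,S$ are all diagonal, then $\Theta=(0,\infty)$. Otherwise $\Theta$ has at most $n(n+1)/2$ elements.

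(b) Suppose that the speeds have one sign and that $Q$ and $S$ are positive definite. Then $\Theta$ is infinite if and only if $Q$ and $S$ are diagonal and, whenever $i\neq j$ and $A_{ij}\ne0$,
$$
w_i=w_j,\qquad \frac{A_{ii}}{c_i}=\frac{A_{jj}}{c_j},\qquad \sqrt{\frac{Q_{ii}}{S_{ii}}}\,A_{ij}+\sqrt{\frac{Q_{jj}}{S_{jj}}}\,A_{ji}=0 .\tag{15}
$$
In that case, for every $\theta>0$ and $T\ge\max_i l/|c_i|$, the constraint is free and the optimal control is a pointwise state feedback.

**Proof.** See Appendix C. $\square$

For scalar weights, which are the direct analogue of those in [10], this has the following consequence.

**Corollary 1.** Let $B=I$, $Q=qI$, $R=rI$ with $q,r>0$. Let the $|c_i|$ be distinct, and let $A$ be constant and not diagonal. Except for at most $n(n+1)/2$ values of $q/r$, the constraint is free at no horizon.

**Proof.** Divide the cost by $q$ and apply Theorem 3(a) with $\theta^2=q/r$. $\square$

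## IV. Examples

The following examples are computed in closed form.

**Example 1.** Consider the string $v_{tt}=v_{zz}+u$ with absorbing ends, $v_t=v_z$ at $z=0$ and $v_t=-v_z$ at $z=l$. Take the running cost $k_1v_t^2+k_2v_z^2+ru^2$, where $k_1,k_2\ge0$ and $k_1+k_2>0$. The variables $x_1=v_t-v_z$ and $x_2=v_t+v_z$ give
$$
c_1=-c_2=1,\quad A=0,\quad S_{ij}=\frac1r,\quad Q_{11}=Q_{22}=\frac{k_1+k_2}4,\quad Q_{12}=\frac{k_1-k_2}4 .
$$
With $\kappa=\sqrt{(k_1+k_2)/(4r)}$, we find
$$
\rho=\frac{\kappa k_1}{k_1+k_2}\sinh\big(2\kappa(l-z)\big),\qquad \sigma=\frac{\kappa k_1}{k_1+k_2}\sinh(2\kappa z) .
$$
If only the potential energy is penalized, the LQ regulator brings the string exactly to rest at time $l$. With any positive weight on the kinetic energy, the constraint is never free.

**Example 2.** Let $c_1=-c_2=1$, $B=Q=R=I$ and $A_{11}=A_{22}=0$. Then
$$
\rho=A_{12}\sinh^2(l-z)-A_{21}\cosh^2(l-z),\qquad \sigma=A_{21}\sinh^2z-A_{12}\cosh^2z .
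$$
The uncontrolled system is covered by Theorem 2 with $B=Q=0$, for which $\rho=-A_{21}$ and $\sigma=-A_{12}$.

For $A_{21}=1$ and $A_{12}=0$, the uncontrolled system comes to rest at time $2l$, whereas the optimally controlled one is not finite-time stable.

Now let $A_{21}=1$ and $A_{12}=\tanh^2z$ on $(0,m)$, with both zero on $(m,l)$, where $0<m\le l$. The uncontrolled system is not finite-time stable. The controlled one has $\alpha=l$ and $\beta=m$, so $T_*=\max\{l,2m\}$. Every value in $[l,2l]$ occurs, including the bound $T_\Sigma$ of Theorem 1.

**Example 3.** Let
$$
\Lambda=Q=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad A=\begin{pmatrix}-1&-1\\1&2\end{pmatrix},\qquad S=\begin{pmatrix}1&1\\1&2\end{pmatrix},
$$
and replace $S$ by $\theta^2S$. With $\kappa=\sqrt{1+\theta^2}$, equation (7) gives $1/g_{1,2}=\kappa\coth(\kappa(l-z))\pm1$. Hence (8) equals $(2-\theta^2)g_1g_2$. Since $\sigma(0)=\theta^2\neq0$, we get $\Theta=\{\sqrt2\}$. The finite set in Theorem 3(b) can therefore be nonempty.

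## V. Conclusion

The vanishing multiplier in [10] leads to the question of when an LQ regulator stabilizes in finite time. For distinct constant speeds and zero inflow, we have given a determinant criterion for any number of equations, a complete explicit answer for two equations, and two classifications for constant coefficients. Boundary reflections, and an explicit criterion for $n\ge3$ with fixed weights, are not treated here.

## Appendix A: Proof of Theorem 1

We use the following form of the Paley–Wiener–Schwartz theorem [15, Theorem 7.3.1]. An entire function bounded by $Ce^{a|\operatorname{Re}s|}$ is the Laplace transform of a distribution supported in $[-a,a]$.

**Lemma 2.** Let $\Gamma$ be diagonal with entries $\gamma_a\in[-\nu,\nu]$, let $M(z)$ be bounded, and let $X(z,z_0;s)$ be the transition matrix of $X'=(-s\Gamma+M)X$. Then
$$
\|X(z,z_0;s)\|\le Ce^{\nu|z-z_0||\operatorname{Re}s|}.\tag{A.1}
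$$
If $M_{ab}=0$ whenever $\gamma_a=\gamma_b$, there is a bounded measurable $K$ such that
$$
X(z,z_0;s)=e^{-s(z-z_0)\Gamma}+\int_{|\tau|\le\nu|z-z_0|}K(z,z_0,\tau)e^{-s\tau}d\tau .\tag{A.2}
$$

**Proof.** The bound follows from Duhamel's formula and Gronwall's inequality. For (A.2), let $z>z_0$; the other case is symmetric. Iterate Duhamel's formula. An entry of the $k$th term is a sum of integrals over $z_0<z_1<\dots<z_k<z_{k+1}=z$ of
$$
M_{a_ka_{k-1}}(z_k)\cdots M_{a_1a_0}(z_1)\,e^{-s\tau},\qquad \tau=\sum_{j=0}^k\gamma_{a_j}(z_{j+1}-z_j).
$$
In every nonzero term, $\partial\tau/\partial z_1=\gamma_{a_0}-\gamma_{a_1}\ne0$. Replacing the variable $z_1$ by $\tau$ gives a density bounded by $C^k/(k-1)!$, and these bounds are summable. $\square$

Clearly (d) implies (a). The other implications are proved in three steps.

**(i) (a) implies (b).** Let the constraint be free at $T$. Define the linear map $\Pi\varphi=\lambda(\cdot,0)$, using the null extremal that starts from $\varphi$. By (10), $\Pi$ is symmetric and nonnegative. It is everywhere defined, hence bounded.

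Again by (10), $\langle x,\tilde\lambda\rangle-\langle\lambda,\tilde x\rangle$ is constant in time for any two extremals. Pairing a null extremal with a mode $e^{st}(X,L)$ gives $\langle\varphi,L\rangle=\langle\Pi\varphi,X\rangle$ for every $\varphi$. Thus $L=\Pi X$.

The mode and the null extremal starting from $X$ now both satisfy the conditions of Lemma 1 with $P=\Pi$. They coincide, so $X=L=0$, a contradiction.

**(ii) (b) implies (c).** By (A.2), $\Delta-1$ is the Laplace transform of a compactly supported integrable function. So $\Delta$ has exponential type, and $\Delta(\mathrm i\omega)\to1$ as $\omega\to\pm\infty$. Having no zeros, it equals $e^{a+bs}$ for some constants $a,b$. The limits force $\Delta\equiv1$.

**(iii) (c) implies (d).** For $F\in L^2(0,l;\mathbb C^{2n})$, the problem
$$
Z'=(-sD+N)Z+F,\qquad Z_\xi(0)=Z_\eta(l)=0
$$
has a unique solution $Z_F(z,s)$, entire in $s$. We claim that
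$$
|Z_F(z,s)|\le C\|F\|\,e^{T_\Sigma|\operatorname{Re}s|}.\tag{A.3}
$$

For each $k$, the matrix $e^{s\bar d(z-z_0)}\wedge^k\Phi(z,z_0;s)$ is a transition matrix of the type in Lemma 2. Its diagonal rates are $\sum_i(m_i-1)d_i$ with $m_i\in\{0,1,2\}$. It therefore satisfies (A.1) with $\nu=\sum_i|d_i|$.

Use these matrices to propagate $e_{\eta_1}\wedge\dots\wedge e_{\eta_n}$ from $0$ and $e_{\xi_1}\wedge\dots\wedge e_{\xi_n}$ from $l$. Call the results $\Omega_0(z)$ and $\Omega_l(z)$. Liouville's formula gives $|\Omega_0\wedge\Omega_l|=|\Delta|=1$. Moreover, $\Omega_0\wedge Z_F$ vanishes at $0$ and $\Omega_l\wedge Z_F$ vanishes at $l$. For $\|F\|\le1$, (A.1) and Duhamel's formula in $\wedge^{n+1}$ give
$$
|\Omega_0|+|\Omega_0\wedge Z_F|\le Ce^{\nu z|\operatorname{Re}s|},\qquad |\Omega_l|+|\Omega_l\wedge Z_F|\le Ce^{\nu(l-z)|\operatorname{Re}s|}.
$$
Expand $Z_F$ in orthonormal bases of the two $n$-planes represented by $\Omega_0$ and $\Omega_l$. Cramer's rule yields
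$$
|\Omega_0\wedge\Omega_l|\,|Z_F|\le n\big(|\Omega_0\wedge Z_F||\Omega_l|+|\Omega_l\wedge Z_F||\Omega_0|\big),
$$
which proves (A.3).

Given $\varphi$, take the extremal of Lemma 1 on a horizon $T'>2T_\Sigma$. By (11),
$$
\int_0^{T'}Y(z,t)e^{-st}dt=Z_{DY(\cdot,0)}(z,s)-e^{-sT'}Z_{DY(\cdot,T')}(z,s).
$$
By (A.3), the two terms are transforms of distributions supported in $[-T_\Sigma,T_\Sigma]$ and $[T'-T_\Sigma,T'+T_\Sigma]$. Hence $Y=0$ for $T_\Sigma<t<T'-T_\Sigma$. By continuity, the extremal is null at $T_\Sigma$. Lemma 1 and Remark 2 give (d). $\square$

## Appendix B: Proof of Theorem 2

Let $\mathcal W$ be the algebra of functions $F(s)=\int e^{-s\tau}d\mu(\tau)$, where $\mu$ is a compactly supported complex measure. Put $\deg F=\max\operatorname{supp}\mu$. We use two theorems of Titchmarsh [16].

- For nonzero $F,G\in\mathcal W$, $\deg(FG)=\deg F+\deg G$ (see also [15, Theorem 4.3.3]).
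- If the convex hull of $\operatorname{supp}\mu$ has length $L>0$, the number of zeros of $F$ in $|s|\le a$ is asymptotic to $La/\pi$.

The versions for measures follow from those for integrable functions on multiplying by $(1-e^{-s})/s$.

Label the components so that $\delta=d_1-d_2$. By (3), this does not change $\rho$ or $\sigma$. Put $b_i=d_i/[h_i,f_i]\ne0$. Since $U_i^{-1}v=([v,f_i],[h_i,v])^\top/[h_i,f_i]$, we have
$$
N_{\xi_i\eta_j}=-b_i\sigma,\qquad N_{\eta_i\xi_j}=b_i\rho\qquad(i\ne j).\tag{B.1}
$$
So $\xi$ satisfies a closed system on $[0,\alpha]$, and $\eta$ satisfies a closed system on $[\beta,l]$. The proof has four steps.

**(i) Sufficiency of (13).** Let $\beta\le\alpha$. A mode would have $\xi=0$ on $[0,\alpha]$ and $\eta=0$ on $[\beta,l]$. It would vanish at $z=\alpha$, hence everywhere. By Theorem 1, every $\varphi$ is thus the initial state of an extremal $Y$ on $t>0$ that vanishes for large $t$.

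Put $d_+=\max\{0,d_1,d_2\}$ and $d_-=\max\{0,-d_1,-d_2\}$. Let $V$ be $Y$, or $\xi$ on $[0,\alpha]$, or $\eta$ on $[\beta,l]$. If $V(z_0,t)=0$ for $t>t_0\ge0$, then $V(z,t)=0$ for $t>t(z)$, where
$$
t(z)=\begin{cases}t_0+d_+(z-z_0),&z\ge z_0,\\ t_0+d_-(z_0-z),&z\le z_0.\end{cases}\tag{B.2}
$$
Indeed, characteristics followed toward $z_0$ stay in the region $t>t(z)$, so Gronwall's inequality applies to $\|V(z,\cdot)\|_{L^2(t(z),\infty)}$.

Apply (B.2) to $\xi$ from $0$ and to $\eta$ from $l$. For $m\in[\beta,\alpha]$, this gives
$$
Y(m,t)=0\qquad\text{for } t>\max\{d_+m,\ d_-(l-m)\}.
$$
Next apply (B.2) to $Y$, leftward from $\beta$ and rightward from $\alpha$. Then $Y$ vanishes on all of $[0,l]$ for
$$
t>\max\{d_+l,\ d_-l,\ (d_++d_-)\beta,\ (d_++d_-)(l-\alpha)\}.
$$
For speeds of opposite signs, $d_++d_-=\delta$ and this bound is $T_*$. For speeds of one sign, both this bound and $T_*$ equal $l\max_i|d_i|$. Hence the constraint is free for $T\ge T_*$.

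**(ii) Two degree formulas.** Put $\Psi(z,z_0)=e^{s\bar d(z-z_0)}\wedge^2\Phi(z,z_0;s)$ and
$$
e_+=e_{\xi_1}\wedge e_{\eta_1},\qquad e_-=e_{\xi_2}\wedge e_{\eta_2},\qquad e_0=e_{\eta_1}\wedge e_{\eta_2}.
$$
Then $\Psi'=(-s\Gamma+M)\Psi$, where $M(v\wedge w)=Nv\wedge w+v\wedge Nw$. The matrix $\Gamma$ equals $\pm\delta$ on $e_\pm$ and zero on the other four basis vectors. The matrix $M$ maps the span of $e_\pm$ into the span of those four vectors, and conversely. So (A.2) applies with $\nu=\delta$. From (B.1),
$$
Me_0=\sigma(b_1e_+-b_2e_-),\qquad e_0^\top M=\rho\,(b_1e_--b_2e_+)^\top .\tag{B.3}
$$

Write $\Psi_{ab}$ for the entries of $\Psi(l,0)$, so that $\Psi_{00}=\Delta$. We claim that
$$
\deg\Psi_{0+}=\delta\beta\ \text{ if }\beta>0,\qquad \deg\Psi_{+0}=\delta(l-\alpha)\ \text{ if }\alpha<l .\tag{B.4}
$$
Since $e_0^\top\Gamma=0$, integration and (B.3) give
$$
\Psi_{0+}=\int_0^l\rho(z)\big[b_1\Psi_{-+}(z,0)-b_2\Psi_{++}(z,0)\big]dz .
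$$
By (A.2), this is the transform of a density supported in $[-\delta l,\delta l]$. Its value at $\tau=\delta\zeta$, $0<\zeta<l$, is
$$
-\frac{b_2}{\delta}\rho(\zeta)+\int_\zeta^lk(z,\zeta)\rho(z)\,dz
$$
with $k$ bounded. By uniqueness for Volterra equations, this expression vanishes a.e. on $(m,l)$ if and only if $\rho$ does. That proves the first formula.

Differentiating $\Psi(l,z)e_0$ in $z$ gives in the same way
$$
\Psi_{+0}=\int_0^l\sigma(z)\big[b_1\Psi_{++}(l,z)-b_2\Psi_{+-}(l,z)\big]dz .
$$
Its density at $\tau=\delta(l-\zeta)$ is $\frac{b_1}\delta\sigma(\zeta)+\int_0^\zeta\tilde k(z,\zeta)\sigma(z)dz$ with $\tilde k$ bounded. The second formula follows.

**(iii) The case $\beta>\alpha$.** The function
$$
\Delta\Psi_{++}-\Psi_{0+}\Psi_{+0}
$$
is an entry of $\wedge^2\Psi(l,0)$. Since $\pm\delta$ are simple eigenvalues of $\Gamma$, the diagonal rates of $\wedge^2\Psi$ still lie in $[-\delta,\delta]$. By (A.1) and the Paley–Wiener–Schwartz theorem, this function has degree at most $\delta l$.

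On the other hand, (B.4) gives
$$
\deg(\Psi_{0+}\Psi_{+0})=\delta(l+\beta-\alpha)>\delta l .
$$
So $\Delta\Psi_{++}$ has that same degree. As $\deg\Psi_{++}=\delta l$ by (A.2), we conclude that
$$
\deg\Delta=\delta(\beta-\alpha)>0 .
$$
By Theorem 1, the constraint is never free. Repeating the argument with $e_-$ in place of $e_+$ and $-\tau$ in place of $\tau$ shows that the support of the measure of $\Delta$ has minimum $-\delta(\beta-\alpha)$. This gives (14).

**(iv) Necessity of $T\ge T_*$.** Let the constraint be free at $T$. Then $\Delta\equiv1$. Writing $\Phi=\Phi(l,0;s)$, we see that $\Phi_{\eta\eta}^{-1}=e^{sl\bar d}\operatorname{adj}\Phi_{\eta\eta}$ has entries in $\mathcal W$. So does
$$
\mathcal S=\begin{pmatrix}\Phi_{\xi\xi}-\Phi_{\xi\eta}\Phi_{\eta\eta}^{-1}\Phi_{\eta\xi}&\Phi_{\xi\eta}\Phi_{\eta\eta}^{-1}\\-\Phi_{\eta\eta}^{-1}\Phi_{\eta\xi}&\Phi_{\eta\eta}^{-1}\end{pmatrix},
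$$
which maps $(\xi(0),\eta(l))$ to $(\xi(l),\eta(0))$ for solutions of $Y'=(-sD+N)Y$.

Let $\psi\in C_c^\infty((-\infty,0);\mathbb C^4)$. Inverting Laplace transforms produces a solution of the PDE in (11) on $(0,l)\times\mathbb R$, compactly supported in time, with $(\xi(0,\cdot),\eta(l,\cdot))=\psi$. For $t>0$, it is an extremal that vanishes for large $t$. By the uniqueness in Lemma 1, it vanishes for $t\ge T$. Letting $\psi$ approach Dirac masses at $0$ shows that every entry of $\mathcal S$ has degree at most $T$.

By (A.2), up to transforms of integrable functions,
$$
\mathcal S=\mathrm{diag}(e^{-sld_1},e^{-sld_2},e^{sld_1},e^{sld_2}).
$$
Hence $T\ge l|d_i|$ for $i=1,2$. Finally, Cramer's rule gives
$$
(\Phi_{\eta\eta}^{-1}\Phi_{\eta\xi})_{21}=-\Psi_{0+},\qquad(\Phi_{\xi\eta}\Phi_{\eta\eta}^{-1})_{12}=-\Psi_{+0}.
$$
By (B.4), $T\ge\delta\beta$ and $T\ge\delta(l-\alpha)$. $\square$

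## Appendix C: Proof of Theorem 3

In this appendix $H=(H_{ij})$ is formed with $\theta^2S$, and
$$
\mathcal H(s)=D(H-sI),\qquad \kappa_i=\sqrt{d_i^2A_{ii}^2+\theta^2w_i^2}.
$$
In both parts of the theorem $w_i>0$. The block $d_iH_{ii}$ has eigenvalues $\pm\kappa_i$.

We need a classical fact. If $\nu_1,\dots,\nu_k$ are germs of algebraic functions with nonconstant differences, then the $e^{\nu_j}$ are linearly independent over the algebraic germs. Otherwise, divide a shortest relation by its first term and differentiate. Minimality gives $da/a=-d\nu$ for some algebraic $a\ne0$ and nonconstant algebraic $\nu$. On a compact Riemann surface carrying both functions, $d\nu$ has a multiple pole and $da/a$ has none, a contradiction.

The proof has five steps.

**(i) A spectral consequence of $\theta\in\Theta$.** Let $E$ be the $2n\times n$ block diagonal matrix with blocks $f_i(0)$. Since $f_i(0)^\top h_i(l)=0$,
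$$
e^{sl\bar d}\det\big(E^\top e^{l\mathcal H(s)}E\big)=\Delta(s)\prod_i\chi_i,\tag{C.1}
$$
where
$$
\chi_i=f_i(0)^\top f_i(l)=\gamma_i^+e^{l\kappa_i}+\gamma_i^-e^{-l\kappa_i},\qquad \gamma_i^\pm=\frac12\Big(1\mp\frac{|d_i|A_{ii}}{\kappa_i}\Big)>0 .
$$

Apply analytic perturbation theory [17, Chapter II] to $\mathcal H(s)/s=-D+DH/s$. It gives $V(s)=I+V^{(1)}/s+\cdots$ and $2\times2$ matrices $G_i(s)$, analytic at infinity, with
$$
V^{-1}\mathcal HV=\mathrm{diag}\big(G_i(s)-sd_iI_2\big).\tag{C.2}
$$
Comparing terms of order $s^0$ gives $G_i(\infty)=d_iH_{ii}$ and $V^{(1)}_{ij}=d_iH_{ij}/(d_i-d_j)$ for $i\neq j$. The eigenvalues of $\mathcal H(s)$ are thus algebraic germs
$$
\mu_i^\pm(s)=-sd_i\pm\kappa_i+O(1/s).
$$
Their rank-one spectral projections are algebraic and converge to those of the blocks $d_iH_{ii}$.

By the Cauchy–Binet formula, the left side of (C.1) equals
$$
\sum_{\mathcal I}\gamma_{\mathcal I}(s)e^{l\mu_{\mathcal I}(s)},\qquad \mu_{\mathcal I}=s\bar d+\sum_{\mu\in \mathcal I}\mu .\tag{C.3}
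$$
Here $\mathcal I$ runs over the sets of $n$ eigenvalues, and $\gamma_{\mathcal I}$ is algebraic. Call $\mathcal I$ *balanced* if it contains exactly one of $\mu_i^\pm$ for each $i$. Then $\gamma_{\mathcal I}(\infty)$ is a product of numbers $\gamma_i^\pm>0$, and $\mu_{\mathcal I}(\infty)$ is real. For all other sets, $\gamma_{\mathcal I}(\infty)=0$.

Let $\theta\in\Theta$, so that (C.3) is constant by Theorem 1. Group the terms whose exponents differ by constants. By the fact above, every group with nonconstant exponent sums to zero. A group containing a balanced set has a positive limit at infinity, so its exponent is constant. Hence $\mu_{\mathcal I}$ is constant for every balanced $\mathcal I$, which gives
$$
\mu_i^+-\mu_i^-\equiv2\kappa_i,\qquad \sum_i\mu_i^+\equiv\sum_i\kappa_i-s\bar d .\tag{C.4}
$$

**(ii) Proof of (a).** If $A,Q,S$ are diagonal, then $N=0$ and $\Delta\equiv1$ for all $\theta$.

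Conversely, suppose that $\Theta$ has more than $n(n+1)/2$ elements. For $i\ne j$, the equality $\kappa_i=\kappa_j$ holds for at most one $\theta>0$. So the $\kappa_i$ are distinct for at least $n+1$ elements of $\Theta$. Fix one of them.

Analytic continuation along a loop permutes the eigenvalue germs and preserves constant differences. By (C.4), $(\mu_i^+,\mu_i^-)$ is the only ordered pair with difference $2\kappa_i$. Every germ is therefore single valued. It is bounded by $C(1+|s|)$, hence affine, so $\mu_i^\pm=-sd_i\pm\kappa_i$. Evaluating $\det\mathcal H(0)$ gives
$$
\det\begin{pmatrix}A&-\theta^2S\\Q&A^\top\end{pmatrix}=\prod_i\big(A_{ii}^2+\theta^2Q_{ii}S_{ii}\big).
$$

Both sides are polynomials of degree at most $n$ in $\theta^2$, so they agree identically. The top coefficients give $\det Q\det S=\prod_iQ_{ii}S_{ii}>0$. By the equality case of Hadamard's inequality, $Q$ and $S$ are diagonal. The left side is now $\det Q\,\det(\theta^2S+AQ^{-1}A^\top)$, and the next coefficients give
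$$
\sum_{i,j}\frac{A_{ij}^2}{S_{ii}Q_{jj}}=\sum_i\frac{A_{ii}^2}{S_{ii}Q_{ii}} .
$$
Thus $A$ is diagonal.

**(iii) A second consequence of $\theta\in\Theta$.** From now on assume the hypotheses of (b). Reflecting $z$ if necessary, let all $c_i$ be positive. Then $f_i(0)=e:=(0,1)^\top$. We show that for every $\tau\ne0$,
$$
\sum_{(i,j):\,d_i-d_j=\tau}\frac{d_id_jQ_{ij}S_{ij}}{\chi_i\chi_j}=0 .\tag{C.5}
$$

Let $m_k$ be the number of elements of $\mathcal I$ among $\mu_k^\pm$. By step (i), the terms of (C.3) with $\sum_k(m_k-1)d_k=\tau$ sum to zero. We compute them by the Cauchy–Binet formula in the block decomposition (C.2).

Each $k$ with $m_k=0$ puts a factor $O(1/s)$ into the minor of $E^\top V$, and another into the minor of $V^{-1}E$. Multiply the sum by $s^2e^{s\tau l}$ and let $s\to\infty$. Only the patterns with $m_i=2$, $m_j=0$ and all other $m_k=1$ survive, and these have $d_i-d_j=\tau$.

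For such a pattern, the blocks $k\ne i,j$ contribute $\prod_{k\ne i,j}\chi_k$, and $\det e^{lG_i(\infty)}=1$. The permutation signs of the two minors cancel. The remaining factor is
$$
\det\begin{pmatrix}e^\top\\ e^\top V^{(1)}_{ji}\end{pmatrix}\det\big(e,\,-V^{(1)}_{ij}e\big)=\frac{d_jQ_{ij}}{d_j-d_i}\cdot\frac{-\theta^2d_iS_{ij}}{d_i-d_j}=\frac{\theta^2d_id_jQ_{ij}S_{ij}}{\tau^2}.
$$
This proves (C.5).

**(iv) Necessity in (b).** Let $\Theta$ be infinite. For each $s$, the left side of (C.1) and $\prod_i\chi_i$ are entire in $\theta$. If $\Theta$ had a finite accumulation point, they would agree for all $\theta$, and $\Theta$ would be $(0,\infty)$. So $\Theta$ is unbounded. Below, $\theta\to\infty$ within $\Theta$.

Put $p_i=(Q_{ii}/S_{ii})^{1/4}$, and use the variables $\tilde x_i=\sqrt{c_i}\,p_ix_i$ and $\tilde\lambda_i=\theta\sqrt{c_i}\,\lambda_i/p_i$. Then $\mathcal H(\mathrm i\omega)$ becomes
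$$
K_\omega=\begin{pmatrix}\tilde A-\mathrm i\omega\Lambda^{-1}&-\theta\tilde S\\-\theta\tilde Q&-\tilde A^\top-\mathrm i\omega\Lambda^{-1}\end{pmatrix},
$$
where
$$
\tilde A_{ij}=\frac{p_iA_{ij}}{p_j\sqrt{c_ic_j}},\qquad \tilde S_{ij}=\frac{p_ip_jS_{ij}}{\sqrt{c_ic_j}},\qquad \tilde Q_{ij}=\frac{Q_{ij}}{p_ip_j\sqrt{c_ic_j}} .
$$
In particular, $\tilde Q_{ii}=\tilde S_{ii}=w_i$.

For real $\omega$, an eigenvector $(a,b)$ of $K_\omega$ with eigenvalue $\mu$ satisfies
$$
2\operatorname{Re}\mu\,\operatorname{Re}(b^*a)=-\theta\,(b^*\tilde Sb+a^*\tilde Qa)<0 .
$$
So no eigenvalue is imaginary, and the sum of the eigenvalues in the right half-plane is real analytic in $\omega$. By (C.4), this sum is $\sum_i\kappa_i-\mathrm i\omega\bar d$ for large $\omega$, hence for all $\omega$. In particular,
$$
\sum_{\mu\in\operatorname{spec}K_0,\ \operatorname{Re}\mu>0}\mu=\sum_i\kappa_i=\theta\sum_iw_i+\frac1\theta\sum_i\frac{\tilde A_{ii}^2}{2w_i}+O(\theta^{-2}).\tag{C.6}
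$$

First, divide (C.6) by $\theta$ and pass to the limit. The singular values of $\tilde Q^{1/2}\tilde S^{1/2}$ then sum to $\sum_iw_i$. Choose an orthogonal matrix $O$ for which $\operatorname{tr}(\tilde Q^{1/2}\tilde S^{1/2}O)$ equals this sum. As in the standard formula for the Bures distance,
$$
\|\tilde Q^{1/2}-\tilde S^{1/2}O\|_F^2=\operatorname{tr}\tilde Q+\operatorname{tr}\tilde S-2\sum_iw_i=0 .
$$
Hence $\tilde Q=\tilde S$. The numerators in (C.5) are now the squares $\tilde Q_{ij}^2$, so they all vanish. Thus $Q$ and $S$ are diagonal, and $\tilde Q=\tilde S=W:=\mathrm{diag}(w_i)$.

Second, split $\tilde A=\tilde A_{\rm s}+\tilde A_{\rm a}$ into its symmetric and antisymmetric parts. In the variables $(\tilde x-\tilde\lambda,\tilde x+\tilde\lambda)$, the matrix $K_0$ is
$$
\begin{pmatrix}\theta W+\tilde A_{\rm a}&\tilde A_{\rm s}\\ \tilde A_{\rm s}&-\theta W+\tilde A_{\rm a}\end{pmatrix}.
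$$
For large $\theta$, its unstable subspace is the graph of a matrix $Z=O(1/\theta)$. Invariance of this graph gives $\theta(WZ+ZW)=\tilde A_{\rm s}+O(1/\theta)$. The left side of (C.6) therefore equals
$$
\operatorname{tr}(\theta W+\tilde A_{\rm a}+\tilde A_{\rm s}Z)=\theta\sum_iw_i+\frac1\theta\sum_{i,j}\frac{(\tilde A_{\rm s})_{ij}^2}{w_i+w_j}+O(\theta^{-2}).
$$
Comparison with (C.6) shows that $\tilde A_{\rm s}$ is diagonal. This is the third condition in (15).

Third, the Hermitian part of $K_\omega$ now has squared Frobenius norm $2\sum_i\kappa_i^2$. By Schur triangularization, this is at least the sum of $(\operatorname{Re}\mu)^2$ over all eigenvalues, with equality only if $K_\omega$ is normal. For large $\omega$, (C.4) gives
$$
(\operatorname{Re}\mu_i^+)^2+(\operatorname{Re}\mu_i^-)^2\ge2\kappa_i^2 .
$$
So $K_\omega$ is normal, and its Hermitian and skew-Hermitian parts commute. This means that $\tilde A_{\rm a}$ commutes with $W$ and with $\tilde A_{\rm s}=\mathrm{diag}(A_{ii}/c_i)$. These are the first two conditions in (15).

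**(v) Sufficiency in (b).** Let $Q$ and $S$ be diagonal, and let (15) hold. Let $g_i$ solve (7) with $\theta^2S_{ii}$ in place of $S_{ii}$. The function $\tilde g_i=g_i/p_i^2$ satisfies
$$
-\tilde g_i'=w_i+2\frac{A_{ii}}{c_i}\tilde g_i-\theta^2w_i\tilde g_i^2,\qquad \tilde g_i(l)=0 .
$$
By (15), $\tilde g_i=\tilde g_j$ for every coupled pair, and so $g_iA_{ij}+g_jA_{ji}=0$ for $i\ne j$. Hence $G=\mathrm{diag}(g_i)$ solves
$$
-\Lambda G'=Q+A^\top G+GA-\theta^2GSG,\qquad G(l)=0 .
$$

Let $x$ solve $x_t+\Lambda x_z=(A-\theta^2SG)x$ with the data in (1). Then $(x,Gx)$ is an extremal. All speeds are positive, so the argument for (B.2), applied on bounded time intervals, gives $x=0$ for $t\ge\max_il/c_i$. By Lemma 1, the constraint is free at these horizons, and the optimal control is $u=-\theta^2R^{-1}B^\top G(z)x$. $\square$
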